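# Submodular Stochastic Knapsack without Overflow: A Query Lower Bound below One Half under a Partition Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider correlated stochastic knapsack with a monotone submodular objective and a partition matroid, in the version where an item may be started only if it is certain to fit. Yang et al. gave a $0.1967$-approximation and asked whether the gap to the linear case, where the ratio is essentially $1/2$, can be closed. We prove that, for some constant $\kappa>0$, no algorithm making at most $2^{n^\kappa}$ value queries on $n$ items achieves ratio $0.482$, whatever its running time. Our budgets are exponential in $n$, so the bound does not cover algorithms whose number of queries is polynomial in the budget. The same bound holds for job interval selection with a monotone submodular objective, even on laminar intervals. For both problems, the best published bound we know of is $1-1/e\simeq0.632$.

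## 1 Introduction

Two extensions of the knapsack problem have long been studied. In one, sizes and rewards are random and are revealed only after an item is chosen. In the other, rewards have diminishing returns. The first admits ratio $1/(2+\epsilon)$, even when an item's size and reward are correlated [13]. The second cannot be approximated beyond $1-1/e$ [7, 15].

Fukunaga et al. [10] combined the two and obtained ratio $0.1106$. Yang, Khuller, Choudhary, Mitra and Mahadik [18] added a partition matroid and improved the ratio to $0.1967$. They left open whether the gap to the linear case can be closed. The bound $1-1/e$ does not rule this out. We give a bound that does, for algorithms that respect the no-overflow rule of [10] and make polynomially many queries.

### 1.1 Formal Problem Statement

We are given a set $I$ of $n$ items, a budget $B\in\mathbb N$, and a division of $I$ into *parts*. Item $i$ has a random size with a known distribution, independent of the other items. Its reward is $R_i(\mathsf{size}_i)\in\{0,\dots,M\}$, where $R_i$ is non-decreasing.

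A policy starts items one at a time and observes each size before continuing. It may start at most one item from each part. It also obeys the following rule.

> **No-overflow rule.** An item may be started only if its largest possible size fits in the remaining budget.

The goal is to maximize the expectation of a monotone lattice-submodular function $f\ge0$ of the reward vector, in which unstarted items have reward $0$. Our instances have $M=1$, and every started item has reward $1$. Thus $f$ is an ordinary monotone submodular function of the set of started items.

An algorithm accesses $f$ through exact value queries, which may be made on infeasible sets. We count queries made both before and during the execution of the policy. The algorithm has ratio $\rho$ if its expected value is always at least $\rho$ times that of the best policy.

### 1.2 Our Contributions

**Theorem 1.** *There is a constant $\kappa>0$ such that no randomized algorithm making at most $2^{n^\kappa}$ value queries has ratio $0.482$ for the problem of Section 1.1, with its partition matroid and no-overflow rule. This holds regardless of running time, even when each item has two possible sizes and $B\le2^{n+2}$.*

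The proof goes through *job interval selection*. In that problem, intervals are grouped into jobs, and we choose pairwise disjoint intervals with at most one from each job.

**Theorem 2.** *There is a constant $\kappa>0$ such that no randomized algorithm making at most $2^{n^\kappa}$ value queries has ratio $0.482$ for job interval selection with $n$ intervals and a monotone submodular objective. This holds even when any two intervals are nested or disjoint.*

With a linear objective, job interval selection has a polynomial-time $1/2$-approximation [2, 3]. By Lemma 3 below, this carries over to our knapsack instances with negligible loss. So on these constraints, submodular objectives are strictly harder to approximate than linear ones.

### 1.3 Scope of the Lower Bound

The no-overflow rule is an assumption in [10] and [16]. Yang et al. allow overflow by reducing to items with size caps: an item that might not fit is replaced by a capped copy that does, and the copies form one part. Theorem 1 concerns the general problem that this reduction leads to. It makes no claim about the version in which a policy may risk overflow.

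The theorem restricts queries rather than time, so it covers the method of [10, 16, 18]. Under the no-overflow rule no caps are needed. Continuous greedy then takes $\mathrm{poly}(n)$ steps and estimates each gradient from $\mathrm{poly}(n)$ samples. Solving the pseudo-polynomial linear programs and rounding require no queries. Hence no stronger linear program or better rounding can reach $0.482$ within this query budget.

The theorem does not cover algorithms making $\mathrm{poly}(n,B)$ queries. In fact, such algorithms do better on our instances (Remark 10).

### 1.4 Our Techniques

Under the no-overflow rule, a rare but huge size acts as a hard deadline for starting an item. With geometrically growing sizes, these deadlines encode the antichains of a tree.

The planted solution repeatedly takes an item on one of two sibling nodes and recurses into the other. To an algorithm that does not know the right siblings, subtrees of average value $y$ appear to contribute $2y-y^2$. Imitating the planted solution therefore loses value at every level.

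The algorithm can reduce this loss by leaving both siblings open. We limit that benefit by making sibling subtrees draw their items from the same parts. One open tree is then worth at most $0.496$, and two open trees together are worth at most $0.7625$. This is already below $1/2$ for a single tree.

To improve the constant, we replace the topmost choice by many levels of small steps. There, every chosen item both earns value and blocks the items below it. The planted solution aligns the two effects, while an uninformed solution cannot. A potential function bounds the resulting loss.

We hide the planted solution with the symmetry technique of [8, 14, 17], applying Vondrák's smoothing lemma at every node of the tree. Amplifying a loss by recursion on a tree is familiar from group Steiner hardness [12]. Geometric sizes combined with rare huge sizes appear in an example of Aleman Espinosa and Swamy [1].

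## 2 Other Related Works

**Stochastic Knapsack.** Dean, Goemans and Vondrák [6] gave constant-factor approximations against adaptive policies. Gupta et al. [11] handled correlated sizes and rewards with a time-indexed linear program, and Ma [13] improved their ratio. Tang [16] extended the submodular model of [10] to additional constraints that admit monotone contention resolution schemes.

**Submodular Maximization.** For a monotone function and one matroid, $1-1/e$ is achievable [4] and optimal [15]. For disjoint intervals without jobs, Feldman [9] obtained $1/4$. Chekuri and Quanrud [5] obtained $1/(k+1+2\sqrt k)$ on inductively $k$-independent graphs. The case $k=2$ includes job interval selection.

## 3 Preliminary

We write $[m]=\{1,\dots,m\}$. A function $f:2^I\to\mathbb R$ is *submodular* if $f(S\cup\{i\})-f(S)\ge f(S'\cup\{i\})-f(S')$ whenever $S\subseteq S'$ and $i\notin S'$.

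A *tree instance* is a rooted ordered tree with $n$ items placed on its nodes and divided into parts. Every leaf carries an item. A set of items is *feasible* if it has at most one item from each part and at most one item on each root-to-leaf path. Identifying a node with its interval of leaves gives a laminar instance of job interval selection.

### 3.1 Reduction from Tree Instances

**Lemma 3.** *For every tree instance with $N$ leaves and every $\epsilon\in(0,1)$, there are two-point size distributions such that the following hold with budget $B=2^{N+2}$.*

1. *The items started by any policy always form a feasible set.*
2. *For every feasible set $S$, some policy starts all of $S$ with probability at least $1-\epsilon$.*

*Proof.* Number the leaves $1,\dots,N$ from left to right. Consider an item on a node whose leaves are $l,\dots,r$. Give it size $2^r$ with probability $1-\epsilon/n$, and size $B-2^l+1>2^N$ otherwise. The no-overflow rule allows this item exactly when the used budget is less than $2^l$.

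After the item is started, the used budget is at least $2^r$. Every later item therefore lies strictly to its right, which proves the first claim.

For the second, start the items of $S$ from left to right. With probability at least $1-\epsilon$, all take their smaller size. The used budget before an item with left end $l$ is then at most $\sum_{r<l}2^r<2^l$. ∎

### 3.2 Hiding Labels in a Circuit

A *gadget* is the multilinear extension $F:[0,1]^X\to[0,1]$ of a monotone submodular function on a finite set $X$, together with a permutation group on $X$ that leaves $F$ invariant. Let $\bar x$ be obtained from $x$ by averaging the coordinates within each orbit.

**Lemma 4** (Vondrák [17, Lemma 3.2]). *For every gadget $F$ and $\epsilon'>0$, there are $\delta>0$ and $\hat F:[0,1]^X\to[0,1]$ such that:*

1. *$|\hat F-F|\le\epsilon'$ everywhere;*
2. *$\hat F(x)=\hat F(\bar x)$ whenever $\|x-\bar x\|_\infty\le\delta$;*
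3. *$\hat F$ is non-decreasing, and $\hat F(x+d)-\hat F(x)\ge\hat F(y+d)-\hat F(y)$ whenever $x\le y$, $d\ge0$, and all four points lie in the cube.*

The original uses the Euclidean norm, gives a non-negative $\hat F$, and states property 3 through the signs of the first and second derivatives. Rescaling $\hat F$ and adjusting the constants gives the form above.

A *circuit* builds set functions from the zero function and the indicators $S\mapsto\mathbf 1[i\in S]$, using two kinds of gates.

- An *averaging gate* takes a fixed convex combination of earlier functions.
- A *gadget gate* has a gadget $F$. For each orbit $\Omega$, it has a list of earlier functions, divided into $m$ *batches* of equal size.

A random *labelling* $H$ gives each function listed for $\Omega$ a label in $\Omega$. For every gadget gate and orbit, we require:

- **(H1)** Within each batch, all labels are used equally often.
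- **(H2)** The label of each listed function is uniform in $\Omega$.
- **(H3)** The $m$ batches are labelled independently.

Labels at different gates or orbits may be correlated.

We evaluate a circuit in two ways, with each gadget gate returning $F(x)$.

- In the *planted* evaluation, $x_\omega$ is the mean of the inputs labelled $\omega$. The output is $f^\circ_H(S)$.
- In the *blind* evaluation, $x_\omega$ is the mean of all inputs listed for the orbit of $\omega$. The output $g^\circ(S)$ does not depend on $H$.

**Lemma 5.** *Fix finitely many gadgets, a depth bound $D$, and $\epsilon>0$. There is $\delta>0$ with the following property. Take any circuit of depth at most $D$ over these gadgets, with $\nu$ gadget variables in total over all its gates. Then there are monotone submodular functions $f_H:2^I\to[0,1]$ and a function $g$ not depending on $H$ such that $|f_H-f_H^\circ|\le\epsilon$, $|g-g^\circ|\le\epsilon$, and*
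$$\Pr_H[f_H(S)\ne g(S)]\le2\nu e^{-2\delta^2m}\qquad\text{for every }S\subseteq I.$$

*Proof.* Let $\Lambda$ be the largest number of variables of a gadget. Each gadget is $\Lambda$-Lipschitz in the maximum norm. Apply Lemma 4 with $\epsilon'=\epsilon/(1+\Lambda+\dots+\Lambda^D)$ and take the smallest resulting $\delta$. Let $f_H$ and $g$ be the planted and blind outputs after each $F$ is replaced by $\hat F$. An input error of $\eta$ causes an output error of at most $\epsilon'+\Lambda\eta$, which gives both approximation bounds.

Suppose the inputs of a gadget gate are monotone and submodular. Then so are the coordinates of $x(S)$. For $S\subseteq S'$ and $i\notin S'$, let $d$ and $d'$ be the increments of $x$ when $i$ is added to $S$ and $S'$. Since $d\ge d'\ge0$, property 3 gives
$$\hat F(x(S')+d')-\hat F(x(S'))\le\hat F(x(S)+d')-\hat F(x(S))\le\hat F(x(S)+d)-\hat F(x(S)).$$
By induction, $f_H$ is monotone and submodular.

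Now fix $S$. At each gadget gate, form a vector $x'$ by averaging the smoothed *blind* values of the inputs according to their labels. These values do not depend on $H$. By (H1), $\bar x'$ is the vector used in the blind evaluation. By (H1)–(H3), each $x'_\omega$ is a mean of $m$ independent variables in $[0,1]$ and has expectation $\bar x'_\omega$.

By Hoeffding's inequality and a union bound, $\|x'-\bar x'\|_\infty\le\delta$ at every gate, except with probability $2\nu e^{-2\delta^2m}$. In that event, property 2 and induction show that the two evaluations agree at every gate. ∎

## 4 The Hard Instance

Fix $\epsilon=10^{-5}$ and $\sigma=0.27$. Choose $L$ with $(1-\sigma)^L\le\epsilon$, and let $K=\lceil2^L/\epsilon\rceil$. Choose $q\ge2$ so large that $T=\lceil q\ln(1/\epsilon)\rceil$ satisfies $T/q^2\le\epsilon$. Note that $(1-1/q)^T\le\epsilon$. These are all constants, and only $m$ grows.

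### 4.1 Items and Constraints

**Upper nodes.** A *word* is a sequence of at most $T$ letters from $[m]\times\{0,1\}\times[q]$. For each *side* $j\in\{0,1\}$ and word $w$ there is a node $(j,w)$. The root has the two children $(0,\emptyset)$ and $(1,\emptyset)$. For $|w|<T$, the children of $(j,w)$ are obtained by appending a letter to $w$.

Each node $(j,w)$ with $w\ne\emptyset$ carries one item. For $|w|<T$, $i\in[m]$ and $\xi\in\{0,1\}$, the $2q$ items on the nodes
$$(j,\;w\cdot(i,\xi,c)),\qquad j\in\{0,1\},\ c\in[q],$$
form a part.

**Lower trees.** Each $(j,w)$ with $|w|=T$ is the root of a complete $2m$-ary *lower tree* of depth $L$. The children of every internal node of this tree are grouped into pairs numbered $1,\dots,m$. Every non-root node of a lower tree carries $K$ items.

For $|w|=T$ and $0\le\ell\le L$, the *bundle* $(w;i_1,\dots,i_\ell)$ consists of the $2^{\ell+1}$ nodes reached from $(0,w)$ or $(1,w)$ through pairs numbered $i_1,\dots,i_\ell$. For $\ell\ge1$, all items on the nodes of a bundle form a part.

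The number of items is $n=\Theta(m^{T+L})$.

### 4.2 Hidden Choices

All the following random choices are uniform and independent.

For each word $w$ with $|w|<T$ and each $i\in[m]$, choose a bit $\zeta$ and permutations $\pi_0,\pi_1$ of $[q]$. Give the word $w\cdot(i,\xi,c)$ the label $(\pi_\xi(c),\,\xi\oplus\zeta)$.

Call a word *decisive* if it has a label of the form $(1,t)$ and none of its proper prefixes does. Each word $w$ of length $T$ gets an *open side* $o(w)$. If $w$ has a decisive prefix (possibly itself) with label $(1,t)$, set $o(w)=1-t$. Otherwise choose $o(w)$ by a fair coin.

For each pair in a lower tree, label its $2K$ items by a random bijection to $[2K]$. The item labelled $1$ is *marked*. The node of the pair that does not carry the marked item is *open*.

### 4.3 Target Function

We use two kinds of gadgets, both multilinear extensions of coverage functions. The first is
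$$\mathrm{OR}_d(x)=1-\prod_{k=1}^d(1-x_k),$$
with the full symmetric group. The second is
$$\mathrm{COV}(x,y)=1-\frac1{2q}\sum_{c\in[q]}\sum_{t\in\{0,1\}}(1-y_{c,t})(1-x_{c,0})(1-x_{c,1}).$$
Its group permutes $c$ and flips $t$, acting on $x$ and $y$ simultaneously. The $x$-variables form one orbit and the $y$-variables form the other.

**Upper functions.** Set $a_{j,w}=0$ when $|w|=T$. Otherwise $a_{j,w}$ is a COV gate. Its $x$-inputs are the indicators of the items on the children of $(j,w)$, and its $y$-inputs are the functions $a$ of those children. Inputs are batched by the index $i$ of the last letter and take the labels of their words.

**Lower functions.** Set $b_u=0$ at each leaf $u$ of a lower tree. At any other node $u$ of a lower tree, set
$$b_u=\sigma\cdot\mathrm{OR}_{2K}+(1-\sigma)\cdot\mathrm{OR}_2.$$
The first gate takes the indicators of the items on the children of $u$, with their labels. The second takes the functions $b_v$ of the children, with label $1$ on the open children. In both gates the batches are the $m$ pairs.

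**Output.** Let $Z$ be an $\mathrm{OR}_2$ gate on all functions $b_{(j,w)}$ with $|w|=T$. An input has label $1$ when $j=o(w)$. Inputs are batched by the index $i$ of the first letter of $w$. The output of the circuit is
$$0.36\cdot\frac{a_{0,\emptyset}+a_{1,\emptyset}}2+0.64\cdot Z.$$

Conditions (H1)–(H3) are immediate for the upper and lower gates. For $Z$, each word has exactly one open side, that side is uniform by symmetry, and different batches depend on disjoint sets of random choices. The circuit has constant depth and $\nu=O(n)$ gadget variables. The target function is the $f_H$ given by Lemma 5.

**Lemma 6.** *For every $H$ there is a feasible set $O$ with $f^\circ_H(O)\ge1-\epsilon$.*

*Proof.* For each decisive word $w$ with label $(1,t)$, put the item on $(t,w)$ in $O$. For each word $w$ of length $T$, visit the node $(o(w),w)$. To visit a node of a lower tree, put the marked item of each of its child pairs in $O$, and then visit the open child of each pair.

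The upper items of $O$ sit on words none of which is a prefix of another. The lower trees that we visit lie below no such item, and we never visit a node carrying a marked item. So $O$ has at most one item on any path. Each upper part involves exactly one word with a label $(1,\cdot)$, and each bundle contains exactly one visited node. So $O$ has at most one item in any part.

Let $|w|<T$, and suppose $w$ has no decisive prefix. At the gate $a_{j,w}$ we have $x_{1,j}=1$, so the terms with $c=1$ vanish. The children with $c\ge2$ again have no decisive prefix. By induction,
$$1-a_{j,w}(O)\le(1-1/q)^{T-|w|},$$
and hence $a_{j,\emptyset}(O)\ge1-\epsilon$.

At a visited internal node of a lower tree, the $\mathrm{OR}_{2K}$ gate has value $1$. The $\mathrm{OR}_2$ gate has value at least the mean over the open children. Thus $b_{(o(w),w)}(O)\ge1-(1-\sigma)^L\ge1-\epsilon$, and so $Z(O)\ge1-\epsilon$. ∎

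## 5 Bounding the Blind Value

This section proves the following theorem and then derives Theorems 1 and 2.

**Theorem 7.** *Every feasible set $S$ satisfies $g^\circ(S)\le0.4818+2\epsilon$.*

Fix a feasible $S$. Until the proof of Theorem 7 is complete, $a_{j,w}$, $b_u$ and $Z$ denote blind values at $S$.

A node is *live* if neither it nor any ancestor carries an item of $S$. A node that is not live has no item of $S$ strictly below it. For $|w|=T$, let $k(w)\in\{0,1,2\}$ be the number of live nodes among $(0,w)$ and $(1,w)$. Expectations are over a uniformly random word of length $T$.

We need two lemmas, one for the lower trees and one for the upper nodes.

**Lemma 8.** *Let $(\theta_0,\theta_1,\theta_2)=(0,\,0.496,\,0.7625)$. For every word $w$ of length $T$,*
$$b_{(0,w)}+b_{(1,w)}\le\theta_{k(w)}+2\epsilon.$$

**Lemma 9.** *Let $(\gamma_0,\gamma_1,\gamma_2)=(0,\,0.64,\,0.984)$. Then*
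$$\frac{a_{0,\emptyset}+a_{1,\emptyset}}2+\mathbb E[\gamma_{k(w)}]\le1.2038+2\epsilon.$$

### 5.1 The Lower Trees

*Proof of Lemma 8.* For an internal node $u$ of a lower tree, let $s_u$ be the number of items of $S$ on its children, divided by $m$. The matroid gives $s_u\le1$. The blind value of its $\mathrm{OR}_{2K}$ gate is $1-(1-\frac{s_u}{2K})^{2K}$, which is within $1/(4K)$ of $1-e^{-s_u}$.

Define $h_u=0$ at the leaves, and elsewhere
$$h_u=\sigma(1-e^{-s_u})+(1-\sigma)(2y_u-y_u^2),$$
where $y_u$ is the mean of $h$ over the $2m$ children of $u$. Since $2y-y^2$ is $2$-Lipschitz on $[0,1]$, we have $|b_u-h_u|\le2^L/(4K)\le\epsilon$.

Extend the sequence $\theta$ by $\theta_3=0.842$ and $\theta_k=k(1-e^{-1/k})$ for $k\ge4$. It is non-decreasing and at most $1$. It suffices to prove that every bundle $C$ with $k$ live nodes satisfies
$$Y(C):=\sum_{u\in C}h_u\le\theta_k.\tag{1}$$

We use induction from the leaves. Nodes that are not live have $h_u=0$, so (1) is clear at the leaves and when $k=0$. Otherwise let $C_1,\dots,C_m$ be the child bundles of $C$, and let $s$ be the fraction of them that carry an item of $S$.

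A child bundle carries at most one item of $S$, and that item sits on a child of a live node. So the bundle has $2k-1$ live nodes if it carries an item, and $2k$ otherwise. Summing over the live nodes $u\in C$ and applying the induction hypothesis,
$$\sum_us_u=s,\qquad 2\sum_uy_u=\frac1m\sum_{i=1}^mY(C_i)\le W_k(s):=s\,\theta_{2k-1}+(1-s)\,\theta_{2k}.$$
Both $1-e^{-s}$ and $2y-y^2$ are concave and non-decreasing on $[0,1]$. Jensen's inequality gives
$$Y(C)\le\varphi_k(s):=\sigma k(1-e^{-s/k})+(1-\sigma)\left(W_k(s)-\frac{W_k(s)^2}{4k}\right).$$
Appendix A.1 verifies that $\varphi_k(s)\le\theta_k$ for all $k\ge1$ and $s\in[0,1]$. This proves (1). ∎

### 5.2 The Upper Nodes

*Proof of Lemma 9.* Reveal a uniformly random word one letter at a time, and let $w_r$ be its prefix of length $r$. Say that side $j$ is live at step $r$ if $(j,w_r)$ is live. For $r<T$, let $z_{j,r}$ be the fraction of children of $(j,w_r)$ that carry an item of $S$. This is zero if the side is not live.

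By the matroid constraint, $z_{0,r}+z_{1,r}\le1/q$, and no word carries items of $S$ on both sides. Given $w_r$, a live side $j$ therefore stops being live with probability $z_{j,r}$, and these two events are disjoint. Put
$$p_{j,r}=\prod_{r'<r}(1-z_{j,r'})>0.$$

**The value of one side.** The blind value of COV is $1-(1-\bar y)(1-\bar x)^2$. Unrolling the recursion gives
$$a_{j,\emptyset}=1-\mathbb E[p_{j,T}^2]=\sum_{r<T}\mathbb E\left[p_{j,r}^2\left(1-(1-z_{j,r})^2\right)\right].$$
Let $M_{j,r}$ equal $p_{j,r}^2$ if side $j$ is live at step $r$, and $0$ otherwise. Then
$$\mathbb E[M_{j,r}-M_{j,r+1}\mid w_r]=p_{j,r}^2\left(1-(1-z_{j,r})^3\right).$$
For $z\ge0$ we have $1-(1-z)^2\le\frac23\left(1-(1-z)^3\right)+z^2$. Summing over $r$ gives
$$a_{j,\emptyset}\le\tfrac23\left(1-\mathbb E[M_{j,T}]\right)+T/q^2.\tag{2}$$

**A potential for both sides.** Let $\alpha=\gamma_1=0.64$ and $\beta=\gamma_2-\gamma_1=0.344$. Define
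$$G(p)=\begin{cases}\alpha p-p^3/3,&0\le p\le0.8,\\ G(0.8),&0.8<p\le1.\end{cases}$$
This function is differentiable, concave and non-decreasing. It satisfies $0\le G(p)\le\alpha p$ and $G(p)\ge\alpha p-p^3/3$.

For $p_0,p_1\in[0,1]$, with $u=\max(p_0,p_1)$ and $v=\min(p_0,p_1)$, define
$$\Psi(p_0,p_1)=\frac{\beta^2}2+2\int_0^vG(t)\,dt+(u-v)G(v).$$
Appendix A.2 proves the following for $0\le p_j'\le p_j\le1$:
$$\Psi(p_0,p_1)\ge\Psi(p_0',p_1')+(p_0-p_0')G(p_1')+(p_1-p_1')G(p_0'),\tag{3}$$
$$\Psi(p_0,p_1)\ge p_0p_1\left(\gamma_2-\frac{p_0^2+p_1^2}3\right),\tag{4}$$
$$\Psi(1,1)<0.5371.\tag{5}$$

The potential at step $r$ is
$$\Phi_r=\begin{cases}\Psi(p_{0,r},p_{1,r})/(p_{0,r}\,p_{1,r})&\text{if both sides are live,}\\ G(p_{j,r})/p_{j,r}&\text{if only side $j$ is live,}\\ 0&\text{if neither side is live.}\end{cases}$$
We claim that $\mathbb E[\Phi_{r+1}\mid w_r]\le\Phi_r+1/q^2$. Drop the index $r$ and write $p_j'=p_j(1-z_j)$.

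If neither side is live, the claim is trivial. If only side $j$ is live, the expectation is $(1-z_j)G(p_j')/p_j'=G(p_j')/p_j\le\Phi_r$. If both are live, the expectation is
$$(1-z_0-z_1)\frac{\Psi(p_0',p_1')}{p_0'p_1'}+z_0\frac{G(p_1')}{p_1'}+z_1\frac{G(p_0')}{p_0'}.$$
Replace the three coefficients by $(1-z_0)(1-z_1)$, $z_0(1-z_1)$ and $z_1(1-z_0)$. Since $\Psi\ge0$ and $G(p)/p\le\alpha$, this lowers the expression by at most $2\alpha z_0z_1\le1/q^2$. The new expression equals
$$\frac{\Psi(p_0',p_1')+(p_0-p_0')G(p_1')+(p_1-p_1')G(p_0')}{p_0p_1},$$
which is at most $\Phi_r$ by (3). This proves the claim.

By (4) and the lower bound on $G$,
$$\Phi_T\ge\gamma_{k(w)}-\tfrac13(M_{0,T}+M_{1,T}).$$
Together with (2), this gives
$$\frac{a_{0,\emptyset}+a_{1,\emptyset}}2+\mathbb E[\gamma_{k(w)}]\le\frac23+\mathbb E[\Phi_T]+\frac T{q^2}\le\frac23+\Psi(1,1)+\frac{2T}{q^2}.$$
The lemma follows from (5) and $T/q^2\le\epsilon$. ∎

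### 5.3 Proofs of the Theorems

*Proof of Theorem 7.* Let $W=\mathbb E[b_{(0,w)}+b_{(1,w)}]$. The inputs of $Z$ have mean $W/2$, so
$$Z=W-W^2/4\le0.725\,W+0.075625,$$
where the right side is the tangent at $W=0.55$. By Lemma 8,
$$0.64\,Z\le0.464\,\mathbb E[\theta_{k(w)}]+0.0484+\epsilon.$$
We have $0.464\,\theta_k\le0.36\,\gamma_k$ for $k=0,1,2$. Lemma 9 now gives
$$g^\circ(S)\le0.36\,(1.2038+2\epsilon)+0.0484+\epsilon\le0.4818+2\epsilon.\qquad∎$$

*Proof of Theorems 1 and 2.* Let $\kappa=1/(2(T+L))$, so that $n^\kappa=O(\sqrt m)$. Apply Lemma 3 to the tree instance of Section 4. The size distributions, budget and matroid do not depend on $H$. By Lemmas 3, 5 and 6, for every $H$ the best policy for $f_H$ has value at least $(1-\epsilon)(1-2\epsilon)\ge1-3\epsilon$.

Fix the algorithm's coins and the realized item sizes, which are independent of $H$. Run the algorithm with its queries answered by $g$. Stop it if it is about to exceed the query limit or start a forbidden item. This run determines at most $2^{n^\kappa}$ queried sets and a final set $S$, none of which depends on $H$. By Lemma 3, $S$ is feasible.

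By Lemma 5, $f_H$ agrees with $g$ on all these sets, except with probability
$$(2^{n^\kappa}+1)\cdot O(n)\cdot e^{-2\delta^2m}=o(1).$$
When they agree, the run on $f_H$ is identical. By Theorem 7, its value is then
$$f_H(S)=g(S)\le g^\circ(S)+\epsilon\le0.4818+3\epsilon.$$
Otherwise its value is at most $1$.

Averaging over the coins, the sizes and $H$, there is some $H$ on which the algorithm's expected value is at most $0.4818+3\epsilon+o(1)$. For large $m$ this is less than $0.482\,(1-3\epsilon)$, which proves Theorem 1. The same argument on the tree instance itself proves Theorem 2. ∎

**Remark 10.** The restriction on queries is necessary for these instances. The tree has at most $2N$ nodes, so there are at most $4^N\le B^2$ sets of nodes. All items on a node belong to the same part. An algorithm can therefore enumerate the nodes used by an optimal feasible set, and then choose one item on each node by [4]. This gives ratio $1-1/e-O(\epsilon)$ with $\mathrm{poly}(n,B)$ queries.

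## 6 Conclusion

Under the no-overflow rule and a partition matroid, no algorithm with polynomially many value queries reaches ratio $0.482$ for submodular stochastic knapsack. For such algorithms, the gap to the linear case cannot be closed. We do not claim that the constant is tight. Our argument leaves open whether $1/2$ is achievable when overflow is allowed, or when the number of queries may be polynomial in the budget.

## A Missing Proofs

### A.1 The Inequality $\varphi_k(s)\le\theta_k$

Write $U_k=k(1-e^{-1/k})$, so that $\theta_k=U_k$ for $k\ge4$. To five decimal places,
$$U_2=0.78694,\quad U_3=0.85041,\quad U_4=0.88480,\quad U_5=0.90635,\quad U_6=0.92111.$$

**Case 1: $k\ge4$.** We have $W_k(s)\le U_{2k}$ and the identity $U_{2k}-U_{2k}^2/(4k)=U_k$. Hence
$$\varphi_k(s)\le\sigma U_k+(1-\sigma)U_k=\theta_k.$$

**Case 2: $k\in\{2,3\}$.** On $[0,1]$,
$$\varphi_k'(s)\ge\sigma e^{-1/k}-(1-\sigma)(\theta_{2k}-\theta_{2k-1})\ge0.27\cdot0.6-0.73\cdot0.043>0.$$
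So it suffices to check $s=1$:
$$\varphi_3(1)=0.27\,U_3+0.73\,(U_5-U_5^2/12)<0.8413<\theta_3,$$
$$\varphi_2(1)=0.27\,U_2+0.73\,(0.842-0.842^2/8)<0.76245<\theta_2.$$

**Case 3: $k=1$.** Here $W_1(s)=0.7625-0.2665\,s$, and $\varphi_1''(s)\le-0.27/e<-0.09$ on $[0,1]$. At $s=0.67$ we have $e^{-s}=0.51170\ldots$ and $W_1(s)=0.583945$. These give $\varphi_1(0.67)<0.4959$ and $|\varphi_1'(0.67)|<0.001$. By Taylor's theorem,
$$\varphi_1(s)\le0.4959+\frac{0.001^2}{2\cdot0.09}<0.496=\theta_1.\qquad∎$$

### A.2 Properties of $\Psi$

*Proof of (3).* If $p_0>p_1$, then $\partial\Psi/\partial p_0=G(p_1)$. If $p_0<p_1$, then concavity of $G$ gives
$$\frac{\partial\Psi}{\partial p_0}=G(p_0)+(p_1-p_0)G'(p_0)\ge G(p_1).$$
Since $\Psi$ is continuous and symmetric,
$$\Psi(p_0,p_1)-\Psi(p_0',p_1)\ge(p_0-p_0')G(p_1),$$
$$\Psi(p_0',p_1)-\Psi(p_0',p_1')\ge(p_1-p_1')G(p_0').$$
Add these inequalities and use $G(p_1)\ge G(p_1')$.

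*Proof of (4).* From $G(t)\ge\alpha t-t^3/3$ we get
$$\Psi(p_0,p_1)\ge\frac{\beta^2}2+\alpha uv+\frac{v^4}6-\frac{uv^3}3.$$
Since $\gamma_2=\alpha+\beta$, it remains to show that
$$\frac{\beta^2}2+\frac{u^3v}3+\frac{v^4}6\ge\beta uv.$$
This is the weighted AM–GM inequality with weights $\frac12,\frac13,\frac16$.

*Proof of (5).* Direct integration gives
$$\Psi(1,1)=\frac{\beta^2}2+\frac43\alpha^{3/2}-\frac{\alpha^2}2=0.059168+0.682666\ldots-0.2048<0.5371.\qquad∎$$
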